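# HOW MUCH EXPERIMENTERS CAN GAIN BY NOT RANDOMIZING: LEARNING-CURVE BOUNDS FOR SYMMETRIC KERNEL PRIORS

Claude

*Autonomous unpublished manuscript*

Kasy (2013) assigns treatment by minimizing the Bayesian risk for the conditional average treatment effect, and reports gains over randomization of up to 20%. This paper bounds the gain uniformly over covariance kernels, covariate distributions and noise levels. We keep his i.i.d. sampling, squared loss and best linear estimators. We also keep the structure of his recommended prior: two uncorrelated arms with a common kernel, flat intercepts, and homoskedastic noise.

Under these conditions the learning curve of the prior bounds the risk of the optimal design from below, and the risk of complete randomization from above. As a consequence, complete randomization of $2\lceil en\rceil\approx 5.44\,n$ units is at least as precise as the optimal assignment of $n$ units. An example shows that $2.4\,n$ units can be too few, and that at equal sample sizes the ratio of the two risks is unbounded.

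The proof rests on a matrix inequality, which extracts a diagonal matrix from a uniformly random principal submatrix of any positive definite matrix. Its constant is asymptotically sharp at every sampling fraction.

JEL Codes: C9

## 1. INTRODUCTION

An experimenter with access to baseline covariates can buy precision in two ways. She can choose the treatment assignment carefully, or she can enroll more subjects. Kasy (2013, 2016) takes the first route as far as it goes. He places a nonparametric prior on the outcome functions, computes the risk of each of the $2^n$ assignments, and recommends the best one. In his simulations and in project STAR he values the gain at up to 20% of the sample size. We ask how much larger it could be with other covariates and other kernels.

We work with i.i.d. covariates, squared loss and best linear estimators. The prior has uncorrelated arms, a common kernel, flat intercepts and noise variance $\sigma^2$. Let $R^*(n)$ be the expected risk of the optimal assignment of $n$ units, and $R^{CR}(n)$ that of complete randomization into equal arms. Each experiment estimates the conditional average treatment effect of its own sample.

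If the covariates explain variance $s$, then $R^*(n)\ge 4\sigma^2/n$ and $R^{CR}(n)\le(4\sigma^2+2s)/n$. Optimization is therefore worth at most a factor $1+s/(2\sigma^2)$ in sample size. This elementary bound is useful for weak covariates. But it treats perfect balance as attainable, and it diverges as the covariates become more predictive.

We show, first, how much imbalance must remain. Let $L_m$ be the expected squared error in predicting one outcome from $m-1$ others in the same arm. For $n$ divisible by 4 our bounds give

$$\tfrac12 L_{2n}\;\le\; nR^*(n)-2\sigma^2\;\le\; nR^{CR}(n)-2\sigma^2\;\le\;3L_{n/4+1}.\tag{1}$$

Up to constants, a design cannot balance what a regression on twice the sample cannot predict.

Second, sharper forms of these bounds yield

$$R^{CR}(2\lceil en\rceil)\le R^*(n)\qquad\text{for all }n\ge2 .$$

No smoothness, dimension or density condition is needed, and $\sigma^2$ may be zero. The factor $2e$ cannot be lowered to $2.4$, even for the squared exponential kernel. We do not determine the best factor between these values.

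To see why a lower bound should exist, suppose that part of the outcome function were uncorrelated across the sampled units. That part would act like noise, and no assignment could balance it. We prove that random sampling always creates such a part. If $n$ of $m$ units are drawn at random, their covariance matrix dominates a diagonal matrix. On average, each diagonal entry is at least $(m-n+1)/m$ times the error in predicting that unit from the other $m-1$. The diagonal matrix does not depend on the assignment, so it bounds all $2^n$ risks at once.

Earlier work gives upper bounds for particular designs, and lower bounds in particular regimes. Kallus (2018) shows that optimization can make imbalance exponentially small in finite-dimensional models. Harshaw et al. (2024) bound the error of their design by a ridge regression loss. Armstrong (2026) proves first-order efficiency bounds for all designs, with the model held fixed as $n$ grows.

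The closest work is Cytrynbaum (2026), who proves finite-sample lower bounds across designs. His bounds concern the unadjusted estimator, Hölder and Sobolev classes, and covariate densities bounded above and below. Ours allow optimal linear adjustment and arbitrary kernels and covariate distributions, and they have explicit constants. The idea of comparing an optimal mechanism with a simple one that has more participants comes from Bulow and Klemperer (1996). Section 4.1 discusses the matrix literature.

Section 2 gives two examples and section 3 the setup. Section 4 proves the matrix inequality, and section 5 the risk bounds. Section 6 examines their sharpness. Section 7 draws two frequentist consequences.

We write $\mathbf 1$ for a vector of ones and $G_Z$ for the principal submatrix of $G$ on the index set $Z$. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. Arithmetic and harmonic means are denoted AM and HM. Numbered results of Kasy refer to the 2013 working paper.

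## 2. MOTIVATING EXAMPLES

Let the covariate be a school identifier with $M$ equally likely values. School effects are uncorrelated across schools and arms, and there is no other noise.

Suppose first that $M$ is so large that each unit comes from a different school. No school effect can then be predicted from the other units. All equal splits of the sample have the same risk, and optimization gains nothing.

Suppose next that $n=\theta M$, with $\theta$ fairly large. The designer can put both treatments in every school with at least two sampled units. Only units that are alone in their school then cause error, and their share is about $e^{-\theta}$. These are exactly the units that cannot be predicted from the rest of the sample. Under randomization, a school is absent from a given arm with probability about $e^{-\theta/2}$. Randomization is thus far worse in mean squared error, yet a modest multiple of the sample size closes the gap. Section 6 gives the calculation.

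In both cases the optimal risk is tied to prediction error. With continuous covariates this tie is not evident. There are no isolated units to count, and the designer can search exponentially many assignments for chance cancellations.

## 3. THE SETUP

**Assumption 1** (Sampling and assignment) *The covariates $X_1,X_2,\dots$ are i.i.d. with distribution $P$. The experimenter observes $X=(X_1,\dots,X_n)$, where $n\ge2$. She chooses $\mathbf d\in\{0,1\}^n$, possibly at random, and then observes $Y_i=Y_i^{d_i}$.*

**Assumption 2** (Symmetric prior with flat intercepts) *Potential outcomes are $Y_i^d=\mu^d+g^d(X_i)+\epsilon_i^d$, with a flat prior on $\mu^0,\mu^1$. Given the covariates and the assignment, the functions $g^0,g^1$ and the errors have mean zero and are mutually uncorrelated. Each error has variance $\sigma^2\ge0$, and*

$$\operatorname{Cov}(g^d(x),g^d(\tilde x))=K(x,\tilde x)=\langle\phi(x),\phi(\tilde x)\rangle .$$

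*Here $\phi$ is a measurable map into a separable Hilbert space, with $E\|\phi(X_1)\|^2<\infty$.*

**Assumption 3** (Estimation) *Loss is squared error for*

$$\beta=\mu^1-\mu^0+\frac1n\sum_i\big(g^1(X_i)-g^0(X_i)\big).$$

*The estimator is $\widehat\beta=\frac1n\sum_i(w_i^1-w_i^0)Y_i$. The weights $w^d$ do not depend on outcomes, vanish outside $S_d=\{i:d_i=d\}$, and sum to $n$.*

The flat intercepts force the constraint on the sums. Let $R(\mathbf d|X)$ be the risk with the best weights, which is infinite if an arm is empty. Put $\psi_i=\phi(X_i)+\sigma\delta_i$, where the $\delta_i$ are orthonormal vectors orthogonal to the space in which $\phi$ takes values. The Gram matrix of the $\psi_i$ is $G=(K(X_i,X_j))_{i,j}+\sigma^2I$.

**Lemma 1** (Risk function) *Under assumptions 1 through 3,*

$$R(\mathbf d|X)=\frac{2\sigma^2}{n}+\frac{q(S_0)+q(S_1)}{n^2},\tag{2}$$

*where $q(S)=\min\{a'Ga:\ \mathbf 1'a=0,\ a_i=1\text{ for all }i\notin S\}$.*

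**Proof:** The intercepts cancel, and the errors from the two arms are uncorrelated. With $a=\mathbf 1-w^d$, arm $d$ contributes $n^{-2}\big(\|\sum_i a_i\phi(X_i)\|^2+\sigma^2|w^d|^2\big)$. Since $\mathbf 1'a=0$, we have $|w^d|^2=n+|a|^2$. □

**Definition 1** (Optimal and randomized risk) *Let $R^*(n)=E[\min_{\mathbf d}R(\mathbf d|X)]$. For even $n$, let $R^{CR}(n)=E[R(\mathbf d|X)]$, with $\mathbf d$ uniform among the assignments with equal arms.*

**Definition 2** (Learning curve) *In a sample of $m\ge2$ units, the leave-one-out prediction error of unit $i$ is*

$$v_i=\min\{a'Ga:\ \mathbf 1'a=0,\ a_i=1\}.$$

*Let $L_m=E[v_1]$ and $H_m=1/E[1/v_1]$, with $1/0=\infty$ and $1/\infty=0$.*

Thus $v_i$ is the squared distance from $\psi_i$ to the affine hull of the other $m-1$ vectors. The sequence $L_m$ is nonincreasing, and $0\le H_m\le L_m$.

### Discussion

For the squared exponential kernel, (2) is the risk of Kasy's suggested prior, his equation (25), written as a minimum over weights. The difference in means satisfies assumption 3, so our lower bounds also apply to the risk in his theorem 5. Budget constraints can only raise $R^*(n)$. We do not treat informative priors on the intercepts.

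Some symmetry between the arms is needed for a constant factor. In the first example of section 2, let only treated outcomes have school effects. Treating all units but one then has risk of order $n^{-2}$, while complete randomization has risk of order $n^{-1}$.

## 4. RANDOM SAMPLES CONTAIN UNCORRELATED NOISE

For a positive definite covariance matrix $G$, the error in predicting coordinate $i$ linearly from the others is $1/(G^{-1})_{ii}$. The following result turns these errors into a diagonal lower bound for a random submatrix.

**Theorem 1** (Diagonal part of a random submatrix) *Let $G$ be a positive definite $m\times m$ matrix, let $1\le n\le m$, and let $Z$ be a uniformly random subset of $\{1,\dots,m\}$ of size $n$. There are numbers $\lambda_i(Z)>0$, for $i\in Z$, such that*

$$G_Z\succeq\operatorname{diag}(\lambda_i(Z):i\in Z)\quad\text{for every }Z,$$

*and*

$$E\left[\frac1{\lambda_i(Z)}\,\middle|\,i\in Z\right]\le\frac{m}{m-n+1}\,(G^{-1})_{ii}\quad\text{for every }i.\tag{3}$$

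**Proof:** The first condition is equivalent to $(G_Z)^{-1}\preceq\operatorname{diag}(1/\lambda_i)$, which is preserved by averaging the $1/\lambda_i$. We may therefore let $\lambda$ depend on additional randomness. The statement is also invariant under replacing $G$ by $WGW$ and $\lambda_i$ by $W_{ii}^2\lambda_i$, for a positive diagonal matrix $W$.

Fix $n$ and use induction on $m$. If $m=n$, rescale so that $G^{-1}$ has unit diagonal. Its trace is $m$, so $G^{-1}\preceq mI$, and $\lambda_i=1/m$ works.

Now let $m>n$, and put

$$k=m-n,\qquad c=\frac{k+1}{m},\qquad\gamma=\frac ck .$$

*Step 1: remove a diagonal matrix.* Maximize

$$\log\det(G-\Delta)+\gamma\log\det\Delta$$

over diagonal $\Delta$ with $0\prec\Delta\prec G$. This set is nonempty, open and bounded, and the objective tends to $-\infty$ at its boundary. A maximizer therefore exists. With $B=(G-\Delta)^{-1}$, the first order conditions are $\Delta_{ii}B_{ii}=\gamma$ for all $i$. Rescale so that $B$ has unit diagonal. Then

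$$G=B^{-1}+\gamma I .$$

Let $y_i=\sum_jB_{ij}^2$. Since $|B_{ij}|<1$ for $j\ne i$, we have $y_i<m$. The Cauchy–Schwarz inequality gives

$$1=B_{ii}^2\le(G^{-1})_{ii}\,(BGB)_{ii}=(G^{-1})_{ii}\,(1+\gamma y_i).\tag{4}$$

*Step 2: delete a random index.* Draw $J$ uniformly from $\{1,\dots,m\}$, and then draw $Z$ uniformly among the $n$-subsets that avoid $J$. The set $Z$ is uniform. Given $i\in Z$, the index $J$ is uniform on the other $m-1$ indices.

Delete row and column $J$ from $B^{-1}$. By the partitioned inverse formula, the inverse of the remaining matrix has diagonal entries $1-B_{iJ}^2$. The induction hypothesis for that matrix provides $\tilde\lambda_i$ with $(B^{-1})_Z\succeq\operatorname{diag}(\tilde\lambda_i)$ and

$$E[1/\tilde\lambda_i\mid i\in Z]\le\frac{m-1}{k}\cdot\frac1{m-1}\sum_{j\ne i}(1-B_{ij}^2)=\frac{m-y_i}{k}=:z_i>0 .$$

*Step 3: add the two parts.* Set $\lambda_i=\gamma+\tilde\lambda_i$, so that $G_Z\succeq\operatorname{diag}(\lambda_i)$. The function $u\mapsto1/(\gamma+1/u)$ is increasing and concave on $(0,\infty)$. Hence

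$$E[1/\lambda_i\mid i\in Z]\le\frac1{\gamma+1/z_i}.$$

Using $y_i=m-kz_i$, $k\gamma=c$ and $cm=k+1$, we get $c(1+\gamma y_i)=2c+\gamma-c^2z_i$. Therefore

$$\gamma+\frac1{z_i}-c(1+\gamma y_i)=\frac{(1-cz_i)^2}{z_i}\ge0 .$$

Together with (4), this gives

$$E[1/\lambda_i\mid i\in Z]\le\frac1{c(1+\gamma y_i)}\le\frac{(G^{-1})_{ii}}{c},$$

which is (3). □

**Remark:** Write $c=(m-n+1)/m$, and let $u$ be the vector with entries $1/(G^{-1})_{ii}$. Each index belongs to $Z$ with probability $n/m$. So (3) and Jensen's inequality imply

$$E[\mathrm{AM}(\lambda(Z))]\ge c\,\mathrm{AM}(u),\qquad E[\mathrm{HM}(\lambda(Z))]\ge c\,\mathrm{HM}(u).\tag{5}$$

### 4.1. Discussion in the context of the literature

Theorem 1 is a restricted invertibility result in the tradition of Bourgain and Tzafriri (1987). The closest statement we know is due to Naor and Youssef (2017). They show that for *some* $n$-subset $Z$, the smallest eigenvalue of $G_Z$ is at least a universal constant times $(1-n/m)\min_i1/(G^{-1})_{ii}$.

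An experimenter cannot choose her sample, so we need a statement about a uniform $Z$. Two nearly identical units already make the smallest eigenvalue tiny, which is why the $\lambda_i$ must be allowed to differ. Random selection followed by diagonal reweighting appears in the argument of Bourgain and Tzafriri; see also Tropp (2009). That route loses constant factors. Theorem 1 covers every sampling fraction, holds coordinate by coordinate, and has the sharp asymptotic constant.

Our proof borrows two general ideas. Tracking an inverse while a shift grows is the barrier method, which Spielman and Srivastava (2012) used for restricted invertibility. Tracking an inverse under successive deletions is used by Avron and Boutsidis (2013) and Dereziński and Warmuth (2018). The link between diagonal parts and the numbers $1/(G^{-1})_{ii}$ goes back to factor analysis (Guttman, 1956).

## 5. THE RISK OF OPTIMAL AND RANDOMIZED DESIGNS

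We regard the experimental sample as a random subset of a larger, hypothetical sample, and apply theorem 1.

**Theorem 2** (Lower bound for all designs) *Under assumptions 1 through 3, for every $m\ge n$,*

$$nR^*(n)\ge2\sigma^2+\frac{m-n+1}{m}\,(L_m+H_m).\tag{6}$$

**Proof:** Consider first any sample of $n$ units. Suppose that $\lambda_i>0$ satisfy $a'Ga\ge\sum_i\lambda_ia_i^2$ whenever $\mathbf 1'a=0$. A vector that is feasible for $q(S)$ equals 1 outside $S$, and its entries on $S$ sum to $-(n-|S|)$. By the Cauchy–Schwarz inequality,

$$q(S)\ge\sum_{i\notin S}\lambda_i+\frac{(n-|S|)^2}{\sum_{i\in S}1/\lambda_i}.$$

Adding this over the two arms and using Cauchy–Schwarz again gives

$$q(S_0)+q(S_1)\ge\sum_i\lambda_i+\frac{n^2}{\sum_i1/\lambda_i}.$$

By lemma 1, every assignment therefore satisfies

$$nR(\mathbf d|X)\ge2\sigma^2+\mathrm{AM}(\lambda)+\mathrm{HM}(\lambda).\tag{7}$$

Now assume $\sigma^2>0$, and fix $X_1,\dots,X_m$ with Gram matrix $G$. Apply theorem 1 to $G+\tau\mathbf 1\mathbf 1'$, where $\tau>0$. The added term vanishes on vectors that sum to zero, so (7) holds for each subsample $X_Z$ with $\lambda=\lambda(Z)$. The vector $u$ in (5) has entries

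$$u_i=\min\{a'Ga+\tau(\mathbf 1'a)^2:\ a_i=1\}.$$

These increase to $v_i$ as $\tau\to\infty$, because $G$ is positive definite. Averaging over $Z$ and taking this limit gives

$$E_Z\Big[n\min_{\mathbf d}R(\mathbf d|X_Z)\Big]\ge2\sigma^2+\frac{m-n+1}{m}\big(\mathrm{AM}(v)+\mathrm{HM}(v)\big).$$

Take expectations over the covariates. The left side becomes $nR^*(n)$. On the right, $E[\mathrm{AM}(v)]=L_m$, and $E[\mathrm{HM}(v)]\ge H_m$ by Jensen's inequality.

Finally, let $\sigma^2\downarrow0$. Then $R^*(n)$ converges to its value at zero by dominated convergence, while $L_m$ and $H_m$ never fall below their values at zero. So (6) holds for $\sigma^2=0$ as well. □

**Remark:** Inequality (7) can be used on a given sample. Its right side is concave in $\lambda$, and the constraint on $\lambda$ is semidefinite. A convex program thus certifies how much further any search over assignments could reduce the risk.

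**Theorem 3** (Upper bound for randomization) *Under assumptions 1 through 3, for every $m\ge2$,*

$$R^{CR}(2m)\le\frac{\sigma^2}{m}+\frac{L_{m+1}}{2m}+\frac12\Big(\sum_{j=2}^m\frac1{L_j}\Big)^{-1}.\tag{8}$$

The proof predicts the unobserved outcomes and corrects the level with out-of-sample residuals. This is a sequential form of the control variate method; compare Oates et al. (2017).

**Proof:** By symmetry and lemma 1,

$$R^{CR}(2m)=\frac{\sigma^2}{m}+\frac{E[q(S)]}{2m^2},\qquad S=\{1,\dots,m\}.\tag{9}$$

Let $\bar\phi=E[\phi(X_1)]$. For $2\le i\le2m$, put $j(i)=\min(i-1,m)$. Let $V_i$ be the span of the differences among $\psi_1,\dots,\psi_{j(i)}$, and let $\Pi_i$ be the orthogonal projection onto $V_i^\perp$. Define

$$\xi_i=\Pi_i(\psi_i-\bar\phi)=\Pi_i(\phi(X_i)-\bar\phi)+\sigma\delta_i .$$

We have $E\langle\xi_i,\zeta\rangle=0$ for every square integrable $\zeta$ that depends only on $X_1,\dots,X_{i-1}$ and is orthogonal to $\delta_i$. We use this twice.

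First, $E\langle\xi_i,\xi_l\rangle=0$ for $l<i$. Second, take $\zeta=\Pi_i(\bar\phi-\psi_1)$. Then $\|\xi_i+\zeta\|$ is the distance from $\psi_i$ to the affine hull of $\psi_1,\dots,\psi_{j(i)}$. It follows that $E\|\xi_i\|^2\le L_{j(i)+1}$.

For constants $\alpha_2,\dots,\alpha_m$ that sum to one, consider

$$T=\sum_{i>m}\xi_i-m\sum_{i=2}^m\alpha_i\xi_i .$$

Each $\xi_i$ equals $\psi_i-\bar\phi$ plus a combination of $\psi_1,\dots,\psi_m$ whose coefficients sum to zero. The terms $\bar\phi$ cancel in $T$. So $T=\sum_ia_i\psi_i$ with $\mathbf 1'a=0$ and $a_i=1$ for $i>m$. Hence

$$E[q(S)]\le E\|T\|^2\le mL_{m+1}+m^2\sum_{i=2}^m\alpha_i^2L_i .$$

Choose $\alpha_i$ proportional to $1/L_i$. If some $L_i$ is zero, put all the weight there. □

The bounds (1) follow. For the first, take $m=2n$ in (6). For the last, take $m=n/2$ in (8) and keep only the terms with $j>n/4$. Using (6) at all sample sizes together gives the comparison we are after.

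**Theorem 4** (The value of optimal design in subjects) *For $x>1$ let*

$$\Gamma(x)=\frac12\left(\frac1{x-1}+\frac1{x-1-\log x}\right).$$

*Under assumptions 1 through 3, for all $m>n\ge2$,*

$$R^{CR}(2m)-\frac{\sigma^2}{m}\le\Gamma(m/n)\left(R^*(n)-\frac{2\sigma^2}{n}\right).\tag{10}$$

*In particular, $R^{CR}(2m)\le R^*(n)$ whenever $m\ge en$.*

**Proof:** Let $U=nR^*(n)-2\sigma^2$ and $x=m/n$. Theorem 2 gives $L_j\le U/(1-n/j)$ for all $j>n$. If $U=0$, then (10) is immediate from (8). Otherwise,

$$\frac{L_{m+1}}{m}\le\frac{L_m}{m}\le\frac{U}{n(x-1)}$$

and

$$\sum_{j=2}^m\frac1{L_j}\ge\frac1U\sum_{j=n+1}^m\Big(1-\frac nj\Big)\ge\frac nU\,(x-1-\log x).$$

Substituting in (8) proves (10). The function $\Gamma$ is decreasing, and $\Gamma(e)=\frac12\big(\frac1{e-1}+\frac1{e-2}\big)<0.99$. Since also $\sigma^2/m\le2\sigma^2/n$, the last claim follows. □

## 6. HOW SHARP THE BOUNDS ARE

### The factor in sample size

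The following example uses the kernel that Kasy recommends, applied to school dummies.

**Theorem 5** (Large gains from optimal design) *Let $K(x,\tilde x)=\exp(-\frac12\|x-\tilde x\|^2)$, and let $X_i$ be the vector of dummies for a uniform draw from $M$ schools. Under assumptions 1 through 3:*

1. *There are arbitrarily large $n$, with corresponding $M$ and $\sigma^2>0$, for which $R^{CR}(2.4\,n)>R^*(n)$.*
2. *The ratio $R^{CR}(n)/R^*(n)$ is unbounded over $n$, $M$ and $\sigma^2>0$.*

**Proof:** For fixed sample size and $M$, both risks are continuous as $\sigma^2\downarrow0$. It thus suffices to prove the comparisons at $\sigma^2=0$.

The kernel is a constant plus a positive multiple of the indicator of $x=\tilde x$. The constant does not affect $q$, and the multiple scales both risks equally. So we may take $K$ to be this indicator. Then $a'Ga$ is the sum of the squared school totals of $a$. Let $N_x$ be the number of sampled units in school $x$. If $S$ meets $M_S$ schools, then

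$$q(S)=\sum_{x\text{ missed by }S}N_x^2+\frac1{M_S}\Big(\sum_{x\text{ missed by }S}N_x\Big)^2.\tag{11}$$

Let $n=\theta M$ with $\theta>1$. Let $A$ count the schools with one sampled unit, and let $B\ge1$ count those with at least two. Assign the lone units to control, and put both treatments in every other sampled school. Then $q(S_0)=0$ and $q(S_1)=A+A^2/B$.

As $M\to\infty$, we have $A/M\to\theta e^{-\theta}$ and $B/M\to1-(1+\theta)e^{-\theta}$. Fixed deviations from these limits have exponentially small probability, by the bounded differences inequality. Hence

$$\limsup_{M\to\infty}MR^*(\theta M)\le\frac{e^{-\theta}}{\theta}\cdot\frac{1-e^{-\theta}}{1-(1+\theta)e^{-\theta}}.\tag{12}$$

Now randomize with $m=\kappa M$ units in each arm. The first sum in (11) has expectation $M(1-1/M)^m\,E[N^2]$, where $N$ is binomial with parameters $m$ and $1/M$. By (9),

$$\liminf_{M\to\infty}MR^{CR}(2\kappa M)\ge\frac{e^{-\kappa}}2\Big(1+\frac1\kappa\Big).\tag{13}$$

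For the first claim take $\theta=4$ and $\kappa=4.8$, with $M$ divisible by 5. The right side of (12) is below $0.00495$, and that of (13) is above $0.00497$. For the second claim take $\kappa=\theta/2$ and let $\theta$ grow. □

### The factors in theorems 1 and 2

We use the following facts about Wishart matrices. Let $G=WW'/p$, where $W$ is an $n\times p$ matrix of independent standard normals. The distribution of $G$ is invariant under rotations, and $E(G^{-1})_{ii}=p/(p-n-1)$ for $p>n+1$. If $n/p\to r\in(0,1)$, the empirical distribution of the eigenvalues converges in probability to a continuous law with support $[(1-\sqrt r)^2,(1+\sqrt r)^2]$ (Marchenko and Pastur, 1967).

**Proposition 1** *Let $n\to\infty$ and $n/m\to t\in(0,1)$.*

1. *The factor $m/(m-n+1)$ in (3) cannot be replaced by one whose limit is below $1/(1-t)$.*
2. *The factor $(m-n+1)/m$ in (6) cannot be replaced by $1-n/(5m)$.*

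**Proof:** For the first claim, let $G$ be an $m\times m$ Wishart matrix with $m/p\to t$. Then $E(G^{-1})_{ii}\to1/(1-t)$, and $G_Z$ is Wishart with $n/p\to t^2$.

Fix $\delta\in(0,1)$. Let $\Pi$ project onto the eigenvectors of the $\lceil\delta n\rceil$ smallest eigenvalues of $G_Z$, and let $\ell$ be the largest of these eigenvalues. If $G_Z\succeq\operatorname{diag}(\lambda_i)$ with all $\lambda_i>0$, then

$$\sum_{i\in Z}\frac{\Pi_{ii}}{\lambda_i}\ge\operatorname{tr}\big(\Pi(G_Z)^{-1}\big)\ge\frac{\delta n}{\ell}.$$

The projection $\Pi$ is uniformly distributed, so its diagonal entries have beta distributions and $\max_i\Pi_{ii}\to\delta$ in probability. Also, $\ell$ converges to the $\delta$-quantile of the limiting law, which tends to $(1-t)^2$ as $\delta\to0$. Hence $\liminf E[n^{-1}\sum_{i\in Z}1/\lambda_i]\ge(1-t)^{-2}$ for any choice of $\lambda$. Comparing with $E(G^{-1})_{ii}$ proves the claim.

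For the second claim, let $X_i\sim N(0,I_p)$, $\phi(x)=x/\sqrt p$ and $\sigma^2=0$. Take $n$ even and $n/p\to t^2/4$. The distance to an affine hull is at least the distance to the linear span. So $pv_1$ is bounded below by a $\chi^2_{p-m+1}$ variable, and

$$L_m\ge H_m\ge\frac{p-m-1}{p}\to1-\frac t4 .$$

Let $\eta$ be a unit eigenvector, with random sign, for the smallest eigenvalue $\ell$ of the $n\times n$ Gram matrix $G$. Put $a_i=1$ on the $n/2$ largest entries of $\eta$ and $a_i=-1$ on the rest, and assign treatment by this sign. The vectors $a$ and $-a$ are feasible for the two arms, so $nR^*(n)\le2E[a'Ga]/n$.

By rotation invariance, $\eta$ is uniform on the sphere and independent of the eigenvalues. Given $\eta$ and the eigenvalues, $G$ has mean $\ell\eta\eta'+\bar\ell(I-\eta\eta')$, where $\bar\ell$ is the mean of the other eigenvalues. We have $E(a'\eta)^2/n\to2/\pi$ and $E\bar\ell\le n/(n-1)$. The limiting law and the bound $\ell\le\operatorname{tr}(G)/n$ give $\limsup E\ell\le(1-t/2)^2$. Therefore

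$$\limsup nR^*(n)\le2\Big(1-\frac2\pi\Big(t-\frac{t^2}4\Big)\Big)\le2\Big(1-\frac{3t}{2\pi}\Big)<2\Big(1-\frac t5\Big)\Big(1-\frac t4\Big).\quad\square$$

## 7. FREQUENTIST RISK

Because the kernel is arbitrary, the results carry over to fixed outcome functions. Mean squared error now averages over covariates, assignment and noise, with $g^0$ and $g^1$ chosen before the sample is drawn.

**Corollary 1** (Worst-case risk) *Let $\mathcal F\subset L^2(P)$ be nonempty and closed under change of sign. Let the errors be as in assumption 2, with $\sigma^2>0$. Suppose that a design and a linear estimator on $n$ units satisfy assumptions 1 and 3, and have mean squared error at most $R<\infty$ for all $g^0,g^1\in\mathcal F$. Then complete randomization of $8n$ units, with a suitable estimator satisfying assumption 3, has the same guarantee.*

**Proof:** Put $m=4n$ and $b=m^2(R-2\sigma^2/n)$. Call a square integrable function $a$ of $X_1,\dots,X_{2m}$ feasible if $\mathbf 1'a=0$ and $a_i=1$ for $i>m$. Define

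$$J_f(a)=E\Big[\Big(\sum_ia_if(X_i)\Big)^2+\sigma^2|a|^2\Big].$$

Let $\pi$ be a finitely supported distribution on $\mathcal F$. Draw $g^0$ and $g^1$ independently from $\pi$, and give them independent random signs. This prior satisfies assumption 2, and under it $R^*(n)\le R$. Since $\Gamma(4)<1/2$, equations (9) and (10) give a feasible $a$ with $\sum_f\pi_fJ_f(a)\le b$.

Fix a finite $\mathcal F_0\subset\mathcal F$ and $\delta>0$. Some feasible $a$ has $J_f(a)\le b+\delta$ for all $f\in\mathcal F_0$. Otherwise, since the $J_f$ are convex and nonnegative, a separating hyperplane would give a distribution $\pi$ on $\mathcal F_0$, which we may perturb to have full support, with $\sum_f\pi_fJ_f(a)>b$ for every feasible $a$.

The sets of feasible $a$ with $J_f(a)\le b+\delta$ are convex and bounded in $L^2$, and they are closed by Fatou's lemma. They are therefore weakly compact. By the finite intersection property, a single $a$ has $J_f(a)\le b$ for all $f\in\mathcal F$.

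Use the weights $\mathbf 1-a$ in each arm, listing that arm's units first. Applying $(u-v)^2\le2u^2+2v^2$ to the two bias terms bounds the mean squared error by

$$\frac{\sigma^2}{m}+\frac{2J_{g^0}(a)+2J_{g^1}(a)}{4m^2}\le\frac{\sigma^2}{m}+\frac b{m^2}\le R.\quad\square$$

**Corollary 2** (The number of functions that can be balanced) *Let $X_1,\dots,X_n$ be i.i.d. from $P$, and let $f_1,\dots,f_p$ be orthonormal in $L^2(P)$, with $p\ge n$. Then*

$$E\min_{a\in\{-1,1\}^n}\ \frac1p\sum_{k=1}^p\Big(\sum_{i=1}^na_if_k(X_i)\Big)^2\ge n\big(1-\sqrt{n/p}\big)^2 .$$

**Proof:** Let $\phi=(f_1,\dots,f_p)/\sqrt p$ and $m=\lceil\sqrt{np}\,\rceil$. Let $G$ be the Gram matrix of $m$ independent draws of $\phi$, plus $\nu I$ with $\nu>0$. With $\lambda$ from theorem 1, every sign vector satisfies $a'G_Za\ge n\,\mathrm{AM}(\lambda(Z))$.

Now $1/(G^{-1})_{ii}$ is at least the squared distance from $\phi(X_i)$ to the span of the other $m-1$ vectors. Since $E[\phi\phi']=I/p$, this squared distance has expectation at least $(p-m+1)/p$. Apply (5) and let $\nu\downarrow0$. The left side of the claim is then at least

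$$n\cdot\frac{m-n+1}{m}\cdot\frac{p-m+1}{p}.$$

Both fractions are at least $1-\sqrt{n/p}$. □

**Remark:** Under independent coin tosses, each $f_k$ has expected squared imbalance $n$. So among any $4n$ orthonormal functions, every design leaves one with at least a quarter of that imbalance. Only second moments are required. For uniform covariates on a cube of fixed dimension, taking the $4n$ lowest frequencies gives the Sobolev rate in the lower bound of Cytrynbaum (2026).

## 8. CONCLUSION

We have studied Kasy's criterion with i.i.d. covariates, best linear estimators, and symmetric priors with uncorrelated arms and flat intercepts. In this setting the size of the gain from optimal design depends on how it is measured. In mean squared error, the reported 20% can be exceeded without limit. In subjects, the gain is bounded uniformly over kernels, covariate distributions and noise levels, because random sampling leaves an uncorrelated component that no assignment can balance. The best universal factor for large samples lies between $2.4$ and $2e$, and its exact value remains open.
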